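\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\test}{\mathsf{test}}

\begin{document}

\title{Exponential Lower Bounds for Discrete-Time Scheduling of\\
Periodic Tasks upon Processors of Different Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cucu and Goossens proved that, for a large class of priority-driven schedulers, feasible schedules of periodic tasks upon unrelated multiprocessors eventually repeat every hyperperiod $P$. We determine the platforms upon which period $P$ is available to \emph{every} feasible task system, in their discrete model where processors are allocated for whole time slots. It is available if no task can have two different non-zero execution rates. Upon every other fixed platform, already upon two processors of speeds $2$ and $1$, we construct feasible asynchronous constrained deadline systems of $n$ tasks, with a common period $P\le n$, whose periodic feasible schedules \emph{all} have period at least $2^{\Omega(n)}P$. For bounded execution requirements this is optimal up to the constant in the exponent. For the same platforms and the same kind of systems we then show that \textit{(i)} scheduler-independent feasibility intervals must span $2^{\Omega(n)}$ hyperperiods and \textit{(ii)} deciding whether a feasible schedule exists is \PSPACE-complete, even with numbers written in unary. For speeds $2$ and $1$, these lower bounds survive any speed-up smaller than $3/2$.
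\end{abstract}

\section{Introduction}\label{sec:intro}

A periodic real-time system runs forever, but it has to be validated by a finite computation, and it is often dispatched from a finite table. Both rely on the \emph{hyperperiod} $P$, the least common multiple of the task periods. Releases and deadlines repeat every $P$ time units, so it is natural to expect that a system which can be scheduled at all can be scheduled by a table of length $P$.

We examine this expectation for independent preemptive tasks under \emph{global} scheduling, where jobs migrate freely, and in \emph{discrete} time, where decisions are taken at the ticks of a clock. The answer depends on the platform. Processors are called \emph{identical} if they have the same speed, \emph{uniform} if each has a speed of its own, and \emph{unrelated} if the speed depends on both the processor and the task.

\paragraph{Related research.}
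If preemptions may occur at arbitrary real instants, then a feasible system has a feasible schedule with period $P$; this goes back to Lawler and Martel~\cite{LM}. Upon identical processors the same holds in discrete time, by the integrality of network flows (see~\cite{Horn,BRH,BCPV} for this technique).

Cucu and Goossens~\cite{CG} studied discrete time upon unrelated processors. They showed that a feasible schedule produced by a deterministic memoryless scheduler repeats with a period that is \emph{some multiple} of $P$ (their Lemma~1). They showed that the period is $P$ itself for request-dependent job-level fixed-priority schedulers (their Theorem~3) and for synchronous constrained deadline systems (their Theorem~6). From such properties they derived exact tests for given schedulers. Later work bounded, upon identical processors, the time needed to enter a cycle under EDF~\cite{GM} and under arbitrary deterministic memoryless schedulers~\cite{GGC13,GGC16}. A schedule with period $2P$ appears in~\cite{GGC13}, but there the longer period is a choice of the scheduler. We know of no earlier system of independent preemptive periodic tasks with hard deadlines that forces a period longer than $P$ on \emph{every} scheduler.

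The closest complexity result that we know is due to Baruah~\cite{Baruah}: feasibility upon uniform processors is \textsf{NP}-hard when preemptions are confined to integer instants. Feasibility of asynchronous systems is also \textsf{coNP}-hard upon one processor~\cite{BRH}, because $P$ may be exponentially large. \PSPACE-completeness is known for cyclic routing~\cite{HO} and, with numbers in binary, for pinwheel scheduling~\cite{Pin}. In these two problems a deadline is measured from the previous service, so there is no fixed pattern of releases and deadlines. Like their proofs, our hardness proof starts from Orlin's periodic satisfiability problem~\cite{Orlin}.

We borrow three ideas. Elffers and de Weerdt~\cite{EW} carried Boolean information in two classes of jobs with nested windows, for a non-preemptive uniprocessor problem. Representing a variable by a cycle of implications is familiar from planar satisfiability~\cite{Lich}. Exchanging two bits by three parity gates is the classical crossover of planar circuits~\cite{Gold}.

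\paragraph{This research.}
Call a platform \emph{flat} if no task can have two different non-zero rates on it. Upon flat platforms the flow argument gives period $P$ (Theorem~\ref{th:flat}). Our contribution concerns all other platforms. Upon each of them we prove the following, for asynchronous constrained deadline systems with a common period $P\le n$ and bounded execution requirements.
\begin{itemize}
\item For every $L\geq 2$, some system of $O(\log L)$ tasks has a feasible schedule with period $\gamma$ if and only if $\gamma$ is a multiple of $LP$ (Theorem~\ref{th:main}). Thus the unspecified multiple in Lemma~1 of~\cite{CG} is $2^{\Theta(n)}$ in the worst case, even if the best scheduler is chosen for each system.
\item Some infeasible systems show no sign of infeasibility in any interval of $2^{\Omega(n)}$ hyperperiods (Theorem~\ref{th:interval}).
\item Feasibility is \PSPACE-complete (Theorem~\ref{th:pspace}), although a hyperperiod contains only one job of each task.
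\end{itemize}
These results do not contradict those of~\cite{CG}, which concern given schedulers. They show that neither the period $P$ nor a short simulation carries over to the question of whether any feasible schedule exists.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:period} gives the upper bounds, the construction and the lower bound on the period. Section~\ref{sec:tests} draws the consequences for exact feasibility tests, and Section~\ref{sec:concl} concludes.

\section{Definitions and assumptions}\label{sec:model}

We use the model of~\cite{CG}. A system $\tau$ has $n$ tasks. Task $\tau_i$ has an integer offset $O_i\geq0$ and positive integers $C_i$, $D_i$, $T_i$: its execution requirement, relative deadline and period. At each instant $r=O_i+kT_i$, $k\geq 0$, it releases a job that must receive $C_i$ units of execution within its \emph{window} $[r,r+D_i)$. A job is \emph{active} if it is released and not complete. Deadlines are \emph{constrained} if $D_i\le T_i$ for all $i$, and \emph{arbitrary} if no such relation is assumed. We put $P\equals\lcm\{T_1,\dots,T_n\}$ and $O_{\max}\equals\max_i O_i$.

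\begin{Definition}[Platform]
A \emph{platform} consists of processors $\pi_1,\dots,\pi_m$ and a finite non-empty set $\Sigma$ of non-zero vectors of $\mathbb{N}^m$. Each task $\tau_i$ has a vector of execution rates $(s_{i,1},\dots,s_{i,m})\in\Sigma$. The platform is \emph{flat} if, within each vector of $\Sigma$, all non-zero entries are equal. We write $s_{\max}$ for the largest entry occurring in $\Sigma$.
\end{Definition}

A uniform platform has a single vector $(s_1,\dots,s_m)$ of positive \emph{speeds}, and it is flat only if the processors are identical. Identical processors with affinity restrictions also form a flat platform.

\emph{Slot} $t$ is the interval $[t,t+1)$. A \emph{seat} is a pair $(\pi_j,t)$ of a processor and a slot.

\begin{Definition}[Schedule]
A \emph{schedule} $\sigma$ leaves each seat $(\pi_j,t)$, $t\in\mathbb{N}$, idle or gives it to one task $\tau_i$ that has an active job and $s_{i,j}>0$. The oldest active job of $\tau_i$ then receives $s_{i,j}$ units of execution, or what it still needs if that is less. No task receives two seats in the same slot. We write $\sigma(t)$ for the allocation in slot $t$.
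\end{Definition}

A schedule is \emph{feasible} if every job completes within its window. A system is \emph{feasible} if it has a feasible schedule. A schedule \emph{has period} $\gamma\geq1$ if $\sigma(t+\gamma)=\sigma(t)$ for all sufficiently large $t$. Our lower bounds therefore allow an arbitrary transient.

For constrained deadlines, the \emph{state} at an instant lists, for each task, the time until its next release and the remaining requirement of its active job (zero if there is none). A scheduler is \emph{deterministic and memoryless} if its allocation is a function of the state. It is \emph{work-conserving} if in each slot it takes the active jobs in some priority order and gives each one its fastest remaining processor of non-zero rate, if there is one.

All our lower bounds use systems of the following restricted form.

\begin{Definition}[Elementary system]
A system of $n$ tasks is \emph{elementary} if all tasks have the same rate vector and the same period $P\le n$, and if $O_i<P$, $D_i\le P$ and $C_i\le 2s_{\max}$ for all $i$.
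\end{Definition}

\section{Periodicity of feasible schedules}\label{sec:period}

This section has four parts. The first gives two upper bounds, both by standard arguments. The second turns certain infinite Boolean formulas into task systems, and the third turns programs into such formulas. The fourth applies the two translations to a counter.

\subsection{Upper bounds}

\begin{Lemma}\label{lem:upper}
Let $\tau$ be a constrained deadline system upon any platform, and let $B\equals\prod_i(C_i+1)$. If the jobs released in $[0,O_{\max}+BP]$ can be scheduled within their windows, then $\tau$ has a feasible schedule with period $LP$ for some $L\le B$.
\end{Lemma}

\begin{proof}
At the $B+1$ instants $O_{\max}+uP$, $0\le u\le B$, the times until the next releases are the same, and the vector of remaining requirements takes at most $B$ values. Two of these instants therefore have the same state. Repeating forever the part of the schedule between them meets all deadlines.
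\end{proof}

\begin{Theorem}\label{th:flat}
Upon a flat platform, every feasible arbitrary deadline system has a feasible schedule with period $P$. Feasibility can be decided in time polynomial in $P$ and in the size of the input.
\end{Theorem}

\begin{proof}
Each job of $\tau_i$ needs exactly $c_i\equals\lceil C_i/\max_j s_{i,j}\rceil$ seats. Build a network with a source $(i,k)$ of supply $c_i$ for each task $\tau_i$ and each $0\le k<P/T_i$. For each residue $r$ modulo $P$, add nodes $[\tau_i,r]$ and sinks $[\pi_j,r]$, all of capacity one. Join $(i,k)$ to $[\tau_i,r]$ if the window starting at $O_i+kT_i$ contains a slot congruent to $r$. Join $[\tau_i,r]$ to $[\pi_j,r]$ if $s_{i,j}>0$.

Take a feasible schedule and the first $NP/T_i$ jobs of each task $\tau_i$. They complete before $(N+N_0)P$, where $N_0$ does not depend on $N$. Each seat that they occupy defines a path from a source to a sink. Sending $1/N$ along each path routes all supplies and loads each node of capacity one by at most $(N+N_0)/N$. Letting $N$ grow shows that the supplies can be routed within the capacities. Hence they can be routed by an integral flow.

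Conversely, decompose such an integral flow into unit paths. For a path through $(i,k)$, $[\tau_i,r]$ and $[\pi_j,r]$, choose a slot $t\equiv r$ in the corresponding window, and give $\tau_i$ the seats $(\pi_j,t+uP)$, $u\geq0$. The capacities exclude all conflicts, and the allocation has period $P$. Task $\tau_i$ has at most $(h-1)c_i$ seats before the release of its $h^{\text{th}}$ job, and at least $hc_i$ seats before the deadline of that job. Serving its jobs oldest first thus uses every allocated seat and meets all deadlines. So $\tau$ is feasible if and only if the flow exists, which proves both claims.
\end{proof}

\subsection{Task systems obtained from nested formulas}\label{sec:tasks}

Fix a platform that is not flat, and a vector of $\Sigma$ with two different non-zero entries. All our tasks have this vector. We ignore the processors of rate zero, so we may assume that the platform is uniform. We number the processors so that $s_1$ is the largest speed and $s_2$ is the largest speed smaller than $s_1$.

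\begin{Definition}[Nested formula]\label{def:formula}
A \emph{nested formula} of period $\ell$ is a sequence $\Phi=(K_t)_{t\in\mathbb{Z}}$ of clauses over Boolean variables, each variable having \emph{color} $1$ or $2$, such that:
\begin{description}
\item[(F1)] A clause has at most three literals. Of each color, it has at most one positive and at most one negative literal.
\item[(F2)] Every variable occurs with both signs, and its negative occurrences are in strictly earlier clauses than its positive ones.
\item[(F3)] Let $\neg x\in K_a$ and $x\in K_b$. If another variable of the color of $x$ occurs in one of $K_{a+1},\dots,K_{b-1}$, then all its occurrences are in these clauses.
\item[(F4)] The occurrences of each variable lie within $\ell$ consecutive clauses. There is a color-preserving bijection $x\mapsto x^+$ of the variables, the \emph{shift}, which maps $K_t$ to $K_{t+\ell}$ for all $t$.
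\end{description}
\end{Definition}

An \emph{$L$-periodic solution} is an assignment that satisfies all clauses and gives every variable the same value as its $L^{\text{th}}$ shift. A \emph{tail solution} is an assignment that satisfies $K_t$ for all sufficiently large $t$. It \emph{has period $L$} if every variable occurring sufficiently late has the same value as its $L^{\text{th}}$ shift.

\paragraph{The seats.}
Clause $K_t$ is given the slots $3t$, $3t+1$, $3t+2$, which form \emph{frame} $t$. For $c\in\{1,2\}$, the \emph{open seats of color $c$} in this frame are:
\begin{itemize}
\item the \emph{middle seat} $(\pi_c,3t+1)$;
\item the seat $(\pi_c,3t)$, if $K_t$ has a positive literal of color $c$;
\item the seat $(\pi_c,3t+2)$, if $K_t$ has a negative literal of color $c$.
\end{itemize}
In the last two cases we speak of the \emph{seat of the literal}. By (F1), different literals have different seats. All other seats, on all processors, are \emph{closed}.

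\paragraph{The jobs.}
There are three kinds of jobs.
\begin{itemize}
\item Each closed seat $(\pi_j,t)$ has a \emph{filler job}, with window $[t,t+1)$ and requirement $s_j$.
\item Each clause $K_t$ has a \emph{clause job}, with window $[3t,3t+3)$ and requirement $s_1+s_2$.
\item Let $x$ be a variable of color $c$, negative in the clauses of indices $a_1<\dots<a_r$ and positive in those of indices $b_1<\dots<b_h$. It has $r+h$ \emph{variable jobs} of requirement $s_c$, with windows
\begin{align*}
&[3a_i+2,\;3b_1+1) &&(1\le i\le r),\\
&[3a_r+2,\;3b_j+1) &&(2\le j\le h),\\
&[3a_1+1,\;3b_h+2) &&\text{(the \emph{outer job})}.
\end{align*}
\end{itemize}
By (F4), this family of jobs is invariant under translation by $P\equals3\ell$, and no window is longer than $P$. Each class of translates becomes a task with period $P$ and offset in $[0,P)$. We call the resulting system $\tau(\Phi)$. Its jobs are those of the family that are released at or after time $0$.

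Let the \emph{size} of a clause job be $2$, and that of any other job be $1$. Associate each filler with its closed seat, each clause job with its two middle seats, and the jobs of a variable with the seats of its literals. This accounts for every seat exactly once. Summing over one job of each task, we get
\begin{equation}\label{eq:full}
\text{total size}=mP,\qquad \text{total requirement}=(s_1+\dots+s_m)P.
\end{equation}
In particular $\tau(\Phi)$ has $n=mP-\ell=(3m-1)\ell$ tasks, and it is elementary.

\begin{Lemma}\label{lem:complete}
For any assignment, the filler jobs, the variable jobs and the jobs of the satisfied clauses can be scheduled together within their windows. If $\Phi$ has an $L$-periodic solution, then $\tau(\Phi)$ has a feasible schedule with period $LP$.
\end{Lemma}

\begin{proof}
Put each filler in its closed seat. In each satisfied clause \emph{choose} a true literal, the first one in some fixed order of the colors and signs. The clause job takes the seat of this literal and the middle seat of the other color. These seats are in different slots and provide $s_1+s_2$ units.

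Define the \emph{spare seat} of an occurrence of a literal as its own seat if it is not chosen, and as the middle seat of its color in its frame if it is chosen. The spare seats are distinct and still free. We place the jobs of each variable $x$ in the spare seats of its occurrences.

If $x$ is true, no negative occurrence is chosen. The job with window $[3a_i+2,3b_1+1)$ takes the spare seat of the occurrence in $K_{a_i}$, which is in slot $3a_i+2$. For $j\geq2$, the job with window $[3a_r+2,3b_j+1)$ takes the spare seat of the occurrence in $K_{b_{j-1}}$. The outer job takes that of the occurrence in $K_{b_h}$, which is in slot $3b_h$ or $3b_h+1$.

If $x$ is false, no positive occurrence is chosen. For $1\le j\le h$, the job with window $[3a_r+2,3b_j+1)$ takes the spare seat of the occurrence in $K_{b_j}$, which is in slot $3b_j$. For $i<r$, the job with window $[3a_i+2,3b_1+1)$ takes the spare seat of the occurrence in $K_{a_{i+1}}$. The outer job takes that of the occurrence in $K_{a_1}$, which is in slot $3a_1+1$ or $3a_1+2$.

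In both cases every job lies within its window. For an $L$-periodic solution all jobs are placed, and the placement is invariant under translation by $LP$. Deleting the jobs released before time $0$ changes nothing from time $P$ on.
\end{proof}

For the converse we first show that every feasible schedule eventually uses the processors as intended.

\begin{Lemma}\label{lem:exact}
In any feasible schedule of $\tau(\Phi)$, all but finitely many jobs are \emph{exact}, in the following sense. A filler or variable job occupies one seat, whose speed equals its requirement. A clause job occupies two seats, of speeds $s_1$ and $s_2$.
\end{Lemma}

\begin{proof}
The number of seats that a job occupies is at least its size, since $s_1+s_2$ exceeds every speed. The sum of the speeds of these seats is at least its requirement. The jobs released in $[0,NP)$ use only seats of $[0,(N+1)P)$. By~\eqref{eq:full}, their total excess in the first inequality is at most $mP$, and their total excess in the second is at most $(s_1+\dots+s_m)P$. These bounds do not depend on $N$, and the excesses are non-negative integers. So both inequalities are equalities for all but finitely many jobs.

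Finally, every speed is either $s_1$ or at most $s_2$. Two speeds with sum $s_1+s_2$ must therefore be $s_1$ and $s_2$.
\end{proof}

\begin{Lemma}\label{lem:sound}
If $\tau(\Phi)$ is feasible, then $\Phi$ has a tail solution. If $\tau(\Phi)$ has a feasible schedule with period $\gamma$, then $P$ divides $\gamma$ and $\Phi$ has a tail solution with period $\gamma/P$.
\end{Lemma}

\begin{proof}
Fix a feasible schedule. By Lemma~\ref{lem:exact} there is $t_0\geq0$ such that only exact jobs execute from frame $t_0$ on. We consider only these frames. Say that a literal of color $c$ in $K_t$ is \emph{used} if the job of $K_t$ executes at speed $s_c$ in the slot of the seat of that literal.

In each slot, every filler runs at the speed of its closed seat. Permuting processors of equal speed within a slot does not change which literals are used. For the next two paragraphs we may thus assume that the fillers occupy exactly the closed seats. Then each variable job occupies one open seat of its color, and each clause job occupies one open seat of each color.

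A clause job cannot occupy both middle seats, because they are in the same slot. Hence \emph{every clause has a used literal}.

Next, \emph{no variable is used with both signs}. Suppose that $x$, of color $c$, is used in $K_{a_i}$ and in $K_{b_j}$, and let $I\equals[3a_i+2,3b_j+1)$. Let $N$ be the number of occurrences of literals of color $c$ in the clauses strictly between these two. The open seats of color $c$ in the first and last slots of $I$ are taken by clause jobs. Each frame in between has one more open seat of color $c$ than it has literals of that color, and its clause job takes one of them. So $I$ has exactly $N$ seats left for variable jobs of color $c$. Now count such jobs whose windows lie in $I$. By (F3), any variable other than $x$ that contributes to $N$ has all its occurrences counted in $N$; it has equally many jobs, and their windows lie in $I$. The variable $x$ contributes $(r-i)+(j-1)$ occurrences to $N$, while $(r-i+1)+(j-1)$ of its windows lie in $I$. Thus $N+1$ jobs need seats among $N$, a contradiction.

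Make a variable true if and only if one of its positive occurrences is used. Every used literal is then true, so this is a tail solution.

Suppose that the schedule has period $\gamma$. By (F1) each frame has a closed seat, so there is a filler task. It executes exactly in the slots of one residue class modulo $P$, and therefore $P$ divides $\gamma$. The jobs of $K_t$ and $K_{t+\ell\gamma/P}$ belong to the same task, so for large $t$ their used literals correspond under the $(\gamma/P)^{\text{th}}$ shift. The tail solution thus has period $\gamma/P$.
\end{proof}

\paragraph{Example.}
Let $\ell=5$, let $x,v$ have color $1$, let $u,y$ have color $2$, and let $K_0,\dots,K_4$ be
\[
u\vee\neg x,\qquad \neg x\vee\neg u^+,\qquad x\vee\neg y,\qquad y\vee v,\qquad y\vee\neg v^+ .
\]
With their shifts they form a nested formula. The first two clauses and their shifts give $\neg x\vee\neg x^+$, and the last three give $x\vee x^+$. So $x$ must alternate. Conversely, letting $x$ alternate and putting $u=y=x$ and $v=\neg x$ gives a $2$-periodic solution. For two processors of speeds $2$ and $1$ we obtain $25$ tasks of period $15$, whose first windows are the following.
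\begin{center}
\begin{tabular}{c|l}
$C_i$ & $[O_i,O_i+D_i)$\\ \hline
$3$ & $[0,3)$, $[3,6)$, $[6,9)$, $[9,12)$, $[12,15)$\\
$2$ & $[2,7)$, $[5,7)$, $[1,8)$, $[14,25)$, $[13,26)$, and $[t,t+1)$ for $t=0,3,8,11,12$\\
$1$ & $[8,10)$, $[8,13)$, $[7,14)$, $[5,16)$, $[4,17)$, and $[t,t+1)$ for $t=2,3,6,11,14$
\end{tabular}
\end{center}
This system has a feasible schedule with period $30$ and none with period $15$.

\subsection{Nested formulas obtained from two-stack programs}\label{sec:programs}

Condition (F3) lets each color behave as a stack, and two stacks are enough to compute. We consider programs without branches that act on two stacks of \emph{cells}, each cell holding one bit. Let $X$ and $Y$ denote the top bits of stacks $1$ and $2$. The instructions are:
\begin{description}
\item[$\push_c$] puts on stack $c$ a new cell with a freely chosen bit.
\item[$\pop_c$] removes the top cell of stack $c$.
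\item[$\test(\lambda,\mu)$] with $\lambda\in\{X,\neg X\}$ and $\mu\in\{Y,\neg Y\}$, \emph{blocks} unless $\lambda\vee\mu$ holds.
\item[$\push^*$] chooses a bit $Z$ freely, blocks unless $X\vee Y\vee Z$ holds, and puts on stack $2$ a new cell holding $Z$.
\end{description}
The heights of the stacks do not depend on the choices. We require that no instruction reads or pops an empty stack.

\begin{Definition}[Loop]
A \emph{loop} of width $k\geq1$ is a program $Q$ which starts and ends with stack $1$ empty and $k$ cells on stack $2$, and during which stack $2$ is empty at some point. Its graph $G(Q)$ has vertex set $\{0,1\}^k$. It has an arc from $w$ to $w'$ if some execution that does not block changes the content of stack $2$ from $w$ to $w'$. We write $|Q|$ for the number of instructions.
\end{Definition}

We repeat $Q$ indefinitely in both directions, and call repetition number $u\in\mathbb{Z}$ \emph{pass $u$}.

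\begin{Lemma}\label{lem:loop}
From a loop $Q$ one can compute, in polynomial time, one period of a nested formula $\Phi_Q$ with $\ell\le3|Q|$. Pass $u$ is represented by the clauses $K_{u\ell},\dots,K_{u\ell+\ell-1}$, and the following hold.
\begin{enumerate}
\item[(i)] If $G(Q)$ has a walk of length $N$, then the clauses of any $N$ consecutive passes can be satisfied together. If it has a closed walk of length $L$, then $\Phi_Q$ has an $L$-periodic solution.
\item[(ii)] If $\Phi_Q$ has a tail solution, then $G(Q)$ has a cycle. If it has a tail solution with period $L$, then $G(Q)$ has a closed walk of length $L$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A cell of stack $c$ is represented by two variables of color $c$: an \emph{anchor}, which it keeps throughout its life, and a current \emph{copy}, which is replaced from time to time. Each instruction of each pass is translated into the following clauses, in the order shown. Here $x$ and $y$ are the current copies of the top cells of stacks $1$ and $2$, and $e$ is each time a new variable of color $3-c$.
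\begin{center}
\begin{tabular}{l|l|l}
$\push_c$ & $(\neg a\vee\neg e)$, $(e\vee\neg z)$ & new cell with anchor $a$, copy $z$\\
$\pop_c$ & $(z\vee\neg e)$, $(e\vee a)$ & removed cell has anchor $a$, copy $z$\\
$\test(\lambda,\mu)$ & $(x\vee\neg x')$, $(y\vee\neg y')$, $(\lambda'\vee\mu')$ & new copies $x',y'$ replace $x,y$\\
$\push^*$ & $(x\vee y\vee\neg a)$, $(\neg a\vee\neg e)$, $(e\vee\neg z)$ & new cell as for $\push_c$, with $c=2$
\end{tabular}
\end{center}
The literals $\lambda',\mu'$ are $\lambda,\mu$ with $x',y'$ in place of $X,Y$.

\emph{The formula is nested.} Condition (F1) is read off the table.

For (F2), a variable $e$ occurs once negatively and then once positively. An anchor occurs once or twice negatively and then once positively. A copy first occurs negatively. If a test created it, it next occurs in the third clause of that test, with either sign. All its later occurrences are positive, and the last one is where it is replaced or popped.

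For (F4), each stack is empty at some fixed point of every pass. A cell lives between two consecutive such points, which are $\ell$ clauses apart. A variable $e$ is confined to one instruction. The shift maps each variable to its counterpart one pass later.

For (F3), read the clauses in order, and within a clause read the positive literals first. Keep one stack of \emph{variables} for each color, pushing a variable just before its first occurrence and popping it just after its last. Each line of the table preserves the following invariant: between instructions, the variable stack of color $c$ lists the cells of stack $c$ from bottom to top, each as its anchor followed by its current copy. The same inspection shows that a variable is on top of its stack whenever one of its literals is read. Now let $v$ be negative in $K_t$ and positive in $K_{t'}$. By (F1) and the reading order, $v$ is on top at the end of $K_t$ and at the start of $K_{t'}$, and it stays on the stack in between. Any other variable of its color that is read in between lies above $v$. It is thus pushed after $K_t$ and popped before $K_{t'}$, which is (F3).

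\emph{The formula describes the executions.} Call $(\lambda'\vee\mu')$ and $(x\vee y\vee\neg a)$ the \emph{checking} clauses. Every other clause belongs to one cell. Consider a cell with anchor $a$ and successive copies $z_0,\dots,z_r$, and let $e,e'$ be the extra variables of its push and its pop. Its clauses say exactly that
\[
\neg a\;\geq\; e\;\geq\; z_0\;\geq\; z_1\;\geq\;\cdots\;\geq\; z_r\;\geq\; e'\;\geq\;\neg a .
\]
They hold if and only if all these terms have a common value, which we take as the bit of the cell. The checking clauses then say exactly that the instructions $\test$ and $\push^*$ do not block.

For (i), choose an execution for each arc of the walk and run these executions in the given passes. Give the cells involved their bits in these executions, and give all other cells arbitrary bits. The resulting assignment satisfies the clauses of these passes. For a closed walk, repeat the $L$ executions in both directions.

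For (ii), a tail solution gives a bit to every cell created late enough, and no instruction blocks in a late enough pass. The contents $w_u$ of stack $2$ at the start of pass $u$, for large $u$, thus form an infinite walk in the finite graph $G(Q)$, which must have a cycle. If the tail solution has period $L$, then $w_{u+L}=w_u$ for large $u$.
\end{proof}

To write loops, we view the stacks as a single word: stack $1$ from bottom to top, then a \emph{head} $\mid$, then stack $2$ from top to bottom. A program \emph{performs} an operation if its executions that do not block produce exactly the possible results of that operation.

\begin{Lemma}\label{lem:word}
Each of the following operations at the head can be performed by $O(1)$ instructions: inserting a freely chosen bit, erasing a bit, duplicating a bit, moving the head by one position, blocking unless a bit equals $1$, replacing two adjacent bits by their \textsc{nor}, and exchanging two adjacent bits.
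\end{Lemma}

\begin{proof}
Insertion and erasure are instructions. The sequence $\push_2$, $\test(\neg X,Y)$, $\test(X,\neg Y)$ turns $x\mid{}$ into $x\mid x$. Following it by $\pop_1$ moves the head to the left, and a move to the right is symmetric. Following it instead by $\test(X,Y)$ and $\pop_2$ blocks unless $x=1$.

Starting from $x\mid y$, the instruction $\push^*$ gives $x\mid z\,y$ with $x\vee y\vee z$. Apply $\test(\neg X,\neg Y)$ and $\pop_1$, move the head to the right, and apply $\test(\neg X,\neg Y)$ and $\pop_2$. Only $z$ remains, and the tests have imposed $\neg x\vee\neg z$ and $\neg z\vee\neg y$. The three conditions together say that $z=\neg(x\vee y)$.

With this $z$, duplications and \textsc{nor} operations give
\[
x\,y\;\to\;x\,x\,y\,y\;\to\;x\,z\,y\;\to\;x\,z\,z\,y\;\to\;(\neg x\wedge y)\,(x\wedge\neg y)\;\to\;(x\leftrightarrow y).
\]
Using this new operation, with $d=(x\leftrightarrow y)$, we get
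\[
x\,y\;\to\;x\,x\,y\,y\;\to\;x\,d\,y\;\to\;x\,d\,d\,y\;\to\;y\,x. \qedhere
\]
\end{proof}

A \textsc{nor} gate on any two bits of the word is evaluated by duplicating them and bringing the duplicates together by exchanges. Hence any Boolean circuit is evaluated by a number of instructions polynomial in its size and in the length of the word. In the same way, a bounded number of bits next to the head can be replaced by a bounded number of functions of them, using $O(1)$ instructions.

\subsection{Asynchronous constrained deadline systems upon non-flat platforms}

We can now prove the main result. The constants hidden in Theorems~\ref{th:main} and~\ref{th:interval} are absolute.

\begin{Theorem}\label{th:main}
For any non-flat platform with $m$ processors and any integer $L\geq2$, there is an elementary system with $n=O(m\log L)$ tasks and $P=O(\log L)$ that has a feasible schedule with period $\gamma$ if and only if $\gamma$ is a multiple of $LP$.
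\end{Theorem}

\begin{proof}
Let $k\equals\lceil\log_2L\rceil$, and read $w\in\{0,1\}^k$ as an integer with its least significant bit on the right. The loop $Q$ makes two sweeps. The first goes from left to right and carries one extra bit, which records whether the bits seen so far agree with those of $L-1$. At its end the head is at the right end of the word, so stack $2$ is empty. The second sweep returns with that bit and a carry bit. It writes $0$ if $w=L-1$, and $w+1\bmod 2^k$ otherwise. Finally the two extra bits are erased. By Lemma~\ref{lem:word}, each position costs $O(1)$ instructions, so $|Q|=O(k)$.

Every vertex of $G(Q)$ has one outgoing arc, and the only cycle is $0\to1\to\dots\to L-1\to0$. The lengths of the closed walks are therefore the multiples of $L$.

The system $\tau(\Phi_Q)$ is elementary, with $P=3\ell=O(k)$ and $n\le 3m\ell=O(mk)$. By Lemmas~\ref{lem:loop}(i) and~\ref{lem:complete}, it has a feasible schedule with period $LP$, and every multiple of $LP$ is also a period of that schedule. Conversely, let $\gamma$ be a period of a feasible schedule. By Lemmas~\ref{lem:sound} and~\ref{lem:loop}(ii), $\gamma/P$ is an integer and is the length of a closed walk. So it is a multiple of $L$.
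\end{proof}

\begin{Corollary}\label{cor:dichotomy}
Fix a platform and an integer $C\geq2s_{\max}$. Let $\Lambda(n)$ be the least integer such that every feasible constrained deadline system with at most $n$ tasks and requirements at most $C$ has a feasible schedule with period $LP$ for some $1\le L\le\Lambda(n)$. If the platform is flat, then $\Lambda(n)=1$. Otherwise $\Lambda(n)=2^{\Theta(n)}$.
\end{Corollary}

\begin{proof}
The flat case is Theorem~\ref{th:flat}. Otherwise Lemma~\ref{lem:upper} gives $\Lambda(n)\le(C+1)^n$. Theorem~\ref{th:main} gives $\Lambda(n)\geq2^{\lfloor\varepsilon n/m\rfloor}$ for an absolute constant $\varepsilon>0$.
\end{proof}

The systems of Theorem~\ref{th:main} are within reach of the general class of schedulers considered in~\cite{CG}.

\begin{Corollary}\label{cor:memoryless}
Upon any uniform platform whose speeds are not all equal, the system of Theorem~\ref{th:main} is scheduled feasibly by some deterministic, memoryless and work-conserving scheduler. Under every such scheduler that meets all deadlines, the least period of the schedule is a multiple of $LP$.
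\end{Corollary}

\begin{proof}
Call a state \emph{safe} if all deadlines can be met from it. The initial state is safe, and decreasing remaining requirements preserves safety. In a safe state, take an allocation that begins a feasible continuation. Order the jobs that it executes by non-increasing speed, and put the other active jobs last. The work-conserving allocation for this order gives every job at least the same speed, so it misses no deadline and leads to a safe state. Fixing one such order for each safe state defines the scheduler. There are finitely many states, so the feasible schedule of any deterministic memoryless scheduler has a period, and Theorem~\ref{th:main} applies to it.
\end{proof}

\section{Exact feasibility tests}\label{sec:tests}

The tests of~\cite{CG} decide whether a given scheduler meets all deadlines. For a task-level fixed-priority scheduler and an elementary system, they examine $O(n)$ hyperperiods and so take polynomial time. We now show that no comparably short interval decides whether some feasible schedule exists, and that this question is \PSPACE-complete.

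\subsection{Length of feasibility intervals}

Call an interval a \emph{scheduler-independent feasibility interval} for $\tau$ if the following implication holds: if the jobs released in it can be scheduled within their windows, then $\tau$ is feasible. Upon a fixed platform, Lemma~\ref{lem:upper} gives every elementary system such an interval of length $2^{O(n)}P$. The exponential length is necessary, wherever the interval is placed.

\begin{Theorem}\label{th:interval}
For any non-flat platform with $m$ processors and any integer $L\geq2$, there is an infeasible elementary system with $O(m\log L)$ tasks such that, for every interval of length $LP$, the jobs released in that interval can be scheduled within their windows.
\end{Theorem}

\begin{proof}
Let $k\equals\lceil\log_2(L+2)\rceil$. Take the loop $Q$ of width $k$ that moves the head to the right end, adds $1$ to $w$ on its way back, and blocks if the addition overflows. It has $O(k)$ instructions, and $G(Q)$ is a path of length $2^k-1\geq L+1$. Since $G(Q)$ has no cycle, $\tau(\Phi_Q)$ is infeasible by Lemmas~\ref{lem:sound} and~\ref{lem:loop}(ii).

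The clause jobs released in an interval of length $LP$ belong to at most $L+1$ consecutive passes. By Lemma~\ref{lem:loop}(i), one assignment satisfies all their clauses. Lemma~\ref{lem:complete} then schedules them together with all filler and variable jobs.
\end{proof}

\subsection{Complexity of the feasibility problem}

We use the following form of periodic satisfiability.

\begin{Theorem}[Orlin~\cite{Orlin}; see also {\cite[Section~2.3]{Pin}}]\label{th:orlin}
Given a formula $F(w,w')$ in conjunctive normal form over two vectors of $k$ Boolean variables, it is \PSPACE-complete to decide whether the directed graph on $\{0,1\}^k$ with arcs $\{(w,w')\mid F(w,w')\}$ has a cycle. An arc from a vertex to itself counts as a cycle.
\end{Theorem}

\begin{Theorem}\label{th:pspace}
Upon any fixed non-flat platform, feasibility of constrained deadline systems is \PSPACE-complete. It remains so for elementary systems with all numbers written in unary.
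\end{Theorem}

\begin{proof}
For membership, guess slot by slot a schedule of the jobs in Lemma~\ref{lem:upper}, storing only the time and the state. Both have polynomially many bits, and nondeterministic polynomial space equals \PSPACE{} by Savitch's theorem.

For hardness, let $F$ be as in Theorem~\ref{th:orlin}. Consider the loop $Q$ that moves the head to the right end of $w$, inserts $k$ free bits $w'$, evaluates $F(w,w')$, blocks unless the result is $1$, erases everything except $w'$, and returns the head to the left end. By Lemma~\ref{lem:word} it can be written in polynomial time, and $G(Q)$ is the graph of $F$. If this graph has a cycle, then $\tau(\Phi_Q)$ is feasible by Lemmas~\ref{lem:loop}(i) and~\ref{lem:complete}. The converse follows from Lemmas~\ref{lem:sound} and~\ref{lem:loop}(ii). All task parameters are at most $\max\{n,2s_{\max}\}$, so the reduction is polynomial in unary as well.
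\end{proof}

Thus, unless $\textsf{P}=\PSPACE$, an exact test that is polynomial in the input size and in the hyperperiod exists for flat platforms only. Upon the other platforms, unless $\textsf{NP}=\PSPACE$, feasibility has no certificates of polynomial size that can be checked in polynomial time. Under that assumption, compressing the scheduling tables cannot make them both short and efficiently checkable.

\subsection{The particular case of two processors of speeds 2 and 1}

By~\eqref{eq:full}, our systems use the whole capacity of the platform. The lower bounds nevertheless persist on processors that are faster by a constant factor. In this subsection speeds may be real numbers, while the slots stay unchanged.

\begin{Corollary}\label{cor:speed}
Consider two processors of speeds $(2,1)$, and let $1\le\alpha<3/2$.
\begin{enumerate}
\item[(i)] The systems of Theorems~\ref{th:main} and~\ref{th:interval} have requirements in $\{1,2,3\}$, and they keep their stated properties at speeds $(2\alpha,\alpha)$.
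\item[(ii)] It is \PSPACE-hard to distinguish elementary systems that are feasible at speeds $(2,1)$ from those that are infeasible even at speeds $(2\alpha,\alpha)$.
\end{enumerate}
In contrast, every constrained deadline system that is feasible at speeds $(2,1)$ has a feasible schedule with period $P$ at speeds $(4,2)$.
\end{Corollary}

\begin{proof}
The requirements in $\tau(\Phi)$ are $s_2=1$, $s_1=2$ and $s_1+s_2=3$. For $C\in\{1,2,3\}$ we have $\alpha(C-1)<C$, so an integer $W$ satisfies $\alpha W\geq C$ if and only if $W\geq C$. A set of seats therefore completes a job at speeds $(2\alpha,\alpha)$ if and only if it does so at speeds $(2,1)$. This gives (i) and, with the reduction of Theorem~\ref{th:pspace}, also (ii).

A system that is feasible at speeds $(2,1)$ is feasible at speeds $(2,2)$, where it has a feasible schedule with period $P$ by Theorem~\ref{th:flat}. At speeds $(4,2)$, let each job use the same seats until it completes. The result is feasible and still has period $P$.
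\end{proof}

\section{Conclusion}\label{sec:concl}

In discrete time, one hyperperiod suffices for all feasible periodic task systems exactly upon flat platforms. As soon as a task can run at two different non-zero rates, asynchronous constrained deadline systems can force every scheduler to run a binary counter. For bounded execution requirements, the worst-case period and the worst-case scheduler-independent feasibility interval are then both $2^{\Theta(n)}$ hyperperiods, and feasibility is \PSPACE-complete. Two processors, a single task period and requirements at most $3$ are enough.

Our construction uses offsets and deadlines shorter than the period. We do not know whether the same bounds hold for implicit deadlines ($D_i=T_i$) or for synchronous arbitrary deadline systems. For speeds $(2,1)$ and constrained deadlines, the speed-up that restores period $P$ lies between $3/2$ and $2$, and its exact value remains open.

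\end{document}
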